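# Three Agents Can Stop Observing, Four Cannot: Hand-over in Quasi-Deterministic Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a quasi-deterministic Dec-POMDP the transitions are deterministic, so a team that knows the state can follow an optimal plan without observing anything further. We study how reliably a team can reach this *hand-over* when its agents have independent sensors that err with probability at most η, and must keep acting optimally in the meantime. We assume that some policy which never stops observing acts optimally with certainty. One agent can then make the risk of hand-over arbitrarily small. For teams we find a threshold between three and four agents. Two or three agents can always hand over despite any single sensor error, by simulating errors on purpose. Their risk is O(η²) for fixed dynamics, and this order is optimal. Four agents can be forced to take a risk Ω(η), however long they wait. When some initial state has probability at least 1−η, three agents achieve risk O(η² ln²(1/η)) in O(ln(1/η)) steps, whatever the size of the model. This number of steps is optimal up to a constant factor.

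**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed AI, Multiagent systems

**General Terms:** Theory, Algorithms

**Keywords:** determinism, noisy observation, open-loop control, fault tolerance

## 1. INTRODUCTION

Decentralized planning under partial observability is hard in general [1], which has led to a search for easier subclasses. One approach restricts the dynamics. Littman [9] and Bonet [3] studied deterministic POMDPs, and You et al. [14] studied their decentralized version. Fijalkow et al. [6] recently showed that reachability values can be approximated in the larger, single-agent class of posterior-deterministic POMDPs. Another approach asks for informative sensors, either for one agent [7] or for agents that share information [10].

Besse and Chaib-draa [2] combine the two approaches. Their enough-observable quasi-deterministic models have deterministic transitions, and sensors that return the true state with probability at least θ > 1/2. They propose to plan for k steps, until the state is almost certain, and then switch to the policy of the underlying fully observable process. They carry this scheme over from one agent to a team.

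A team, however, faces an extra difficulty. An agent that reacts to a wrong reading changes the next state in a way that its partners cannot predict. They must react to their own readings, which may also be wrong. Thus the actions can keep producing the uncertainty that the sensors are meant to remove.

Related effects are known. Agents commonly learn a fixed parameter from finite signals that are independent over time [4], but communication can destroy common learning [13]. Chains of indistinguishable runs underlie the coordinated attack problem [8], the electronic mail game [11], and lower bounds for agreement under transmission faults [12]. Our lower bounds use this idea. Our protocols stop at a step in which no agent can be newly surprised, which resembles the clean rounds of [5]. In our setting, agents have no message channel, and the state that they must agree on is produced by their own constrained actions. We know of no earlier valid guarantee for this setting beyond the risk nη obtained when n agents trust a single reading.

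We ask how far this risk can be reduced, and obtain the following answer.

| Agents | Best risk, for worst-case fixed dynamics | Results |
|---|---|---|
| 1 | tends to 0 exponentially in k | Proposition 1 |
| 2 or 3 | Θ(η²) | Theorems 4 and 8 |
| any fixed n ≥ 4 | Θ(η) | Theorem 7 |

Section 2 gives two examples and Section 3 defines the model. Section 4 constructs the protocols, and Section 5 proves the lower bounds. Section 6 discusses the assumptions.

## 2. EXAMPLES

The following informal examples show the two sides of the threshold.

**One alarm:** Two agents take turns watching a valve. If the pressure is high, the agent on duty must vent. Venting is also safe at low pressure, but it always raises the pressure for the next turn. The sensors give occasional false alarms. Obeying alarms keeps the pressure unpredictable, while ignoring one is dangerous. The solution is for an agent to *pretend* that the alarm has sounded. This is safe, and it makes the next state certain.

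**Three alarms each:** Each of four agents has three alarms, one for each partner, and these require three different responses. For each of its possible false alarms, there is an unexpected response by the corresponding partner that would make the alarm real. Pretending to hear one alarm no longer suffices, because the agent must still answer the other two. Section 5 makes this example precise.

## 3. MODEL AND VARIANTS

**DEFINITION 1.** *A model has n agents, a finite state set S, finite action sets, a deterministic transition function T(s,a), rewards R(s,a) ∈ [0,1], a discount factor γ ∈ (0,1), and an initial belief b. At each time t = 0,1,…, agent i receives a reading in S with law O_i(·|s_t), and then acts. Given the current state and the past, the readings are independent. We assume O_i(s|s) ≥ 1−η, where 0 < η < 1/2.*

This is the enough-observable model of [2] with θ = 1−η and independent sensors. We write N_i(s) for the support of O_i(·|s), so that s ∈ N_i(s). A *fault* is a reading that differs from the state. A *run* consists of an initial state in the support of b and a sequence of possible readings.

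A policy π gives each agent a map π_i from its reading sequences to its actions. Our lower bounds extend to randomized policies by fixing the random seeds.

Let V* be the optimal value of the underlying fully observable process. A joint action a in state s is a *mistake* if R(s,a) + γV*(T(s,a)) < V*(s). The *risk* of a policy is the probability that it ever makes a mistake. A run without mistakes earns exactly V*(s_0), so the risk bounds the loss of value, normalized by 1−γ. A policy of risk zero is *flawless*.

**DEFINITION 2.** *A policy is k-blind if it ignores all readings after time k. Fix an optimal stationary policy of the underlying process. A k-hand-over is a k-blind policy in which each agent forms an estimate of s_k, and from time k on plays its part of the optimal plan starting at that estimate.*

Upper bounds will be proved with hand-overs, and lower bounds for all blind policies. Using the first reading as the estimate gives risk at most nη. For one agent, the convergence idea of [2] gives much more.

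**PROPOSITION 1.** *If n = 1 and a flawless policy exists, some k-hand-over has risk at most (4η(1−η))^{(k+1)/2}.*

PROOF. Follow the flawless policy until time k. Push each of the k+1 readings forward through the subsequent actions, and take a majority vote. This returns s_k unless the number X of faults is at least (k+1)/2. For ξ = (1−η)/η we have E[ξ^X] ≤ (2(1−η))^{k+1}. Markov's inequality gives the bound. □

## 4. THEORETICAL ANALYSIS

We first describe a family of protocols and a counting lemma. We then treat arbitrary initial beliefs, followed by concentrated ones.

### 4.1 Scripts

Fix a policy π that makes no mistake at times t ≥ h in any run. Each agent will run π_i on a *memory* made of *reports*, which may differ from its readings.

A *configuration* at time t consists of a state and one memory of length t per agent. It is *valid* if that state and those past readings occur together with positive probability under π. Independence of the sensors gives the following fact.

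> (V) Suppose that the configuration at time t ≥ h is valid, with state s, and that each agent i appends a report from N_i(s). Then the joint action is not a mistake, and the next configuration is valid.

A *script* is a sequence of valid configurations (y_t; H_t^1,…,H_t^n), for t ≥ h, generated by reports w_t^i ∈ N_i(y_t). Let f_t(r) be the next state when the vector of reports r is appended to the script configuration at time t. Thus y_{t+1} = f_t(w_t). A report w_t^i ≠ y_t is a simulated fault.

A *rounding* for agent i at y is a map g: S → S such that

$$g(z)\in N_i(z)\ \text{ for all } z,\qquad g(N_i(y))\subseteq N_i(y).$$

The report g(z) is therefore legitimate both when z is true and when z is a misreading of y. The identity is a rounding.

An agent *attached* to a script starts at time h with memory H_h^i, in the *calm* mode. It is given roundings g_t^i at y_t and *alarm sets* Z_t^i. On reading z at time t < k, it proceeds as follows.

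- **(a)** If z = y_t, it reports w_t^i. If a *reset* is permitted, it first replaces its memory by H_t^i and becomes calm.
- **(b)** If z ≠ y_t and it is calm, it becomes *alert*. It reports g_t^i(z) if z ∈ Z_t^i, and w_t^i otherwise.
- **(c)** If z ≠ y_t and it is already alert, it reports z.

An agent attached to no script is always alert and reports its readings. At time k, calm agents take y_k as their estimate, and alert agents take their reading. The mode "at time t" always means the mode before the reading at t. A calm agent always has the script memory.

A run is *on script* if all agents are attached to the same script and the configuration is that of the script. By (a), such a run stays on script as long as there is no fault.

Each protocol will protect a set of runs having at most one *disturbance*. A disturbance is a fault or, in Section 4.4, an unexpected initial state. The alarm sets of each script are defined by induction on t:

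> Z_t^i is the set of states s ≠ y_t that occur at time t in a protected run, disturbed before the readings at t, in which agent i is calm and attached to this script.

**LEMMA 2.** *Suppose that every protected run has a valid configuration at time h, is on script at h unless already disturbed, and is on script just after the resets of any step in which a reset occurs. If all alarm sets at time k are empty, then no protected run has a mistake from time h on.*

PROOF. We check the hypothesis of (V) at each step. Resets preserve validity by assumption. Until its disturbance, a run is on script and all agents are calm. If a fault then occurs, the faulty reading lies in N_i(y_t), and so does the report in (b).

After the disturbance, every reading equals the state s. Rules (a) and (c) give reports in N_i(s). In rule (b) we have s ∈ Z_t^i by definition, so the report is g_t^i(s) ∈ N_i(s).

Consider time k. If the run has not yet been disturbed, all agents are calm and the state is y_k. Otherwise, alert agents read the true state, and calm agents are right because their alarm sets are empty. All estimates are therefore correct. □

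### 4.2 The counting lemma

A *cover* of a set Z at y, for agent i, is a rounding g together with a nonempty set R ⊆ N_i(y) containing g(Z ∩ N_i(y)). Its *excess* is |R|−1. We write w[i←r] for the vector w with component i replaced by r.

**LEMMA 3.** *Let n ≤ 3. Let R_1,…,R_n be nonempty finite sets with M = Σ_i(|R_i|−1) > 0, and let f: R_1×…×R_n → S. Put*

$$Z^j(w)=\{f(w[i\leftarrow r]) : i\ne j,\ r\in R_i\}\setminus\{f(w)\}.$$

*Then, for some w, the sets Z^j(w) have covers at f(w), one for each agent j, of total excess less than M.*

PROOF. Write y →_j z if z ∈ N_j(y) and y ∉ N_j(z). This relation is asymmetric.

Given w, put y = f(w) and D_j = {z ∈ Z^j(w) : y →_j z}. Let g_j(z) = y if z ∈ N_j(y) and y ∈ N_j(z), and let g_j(z) = z otherwise. Then (g_j, D_j ∪ {y}) is a cover of excess |D_j|.

There are (n−1)M triples (i,j,r) with i ≠ j and r ∈ R_i∖{w^i}. Let a(w) count those for which f(w) →_j f(w[i←r]). Then Σ_j|D_j| ≤ a(w). Pair the quadruples by

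$$(w,i,j,r)\longleftrightarrow (w[i\leftarrow r],\,i,\,j,\,w^i).$$

By asymmetry, at most one member of each pair is counted. Hence the average of a(w) is at most (n−1)M/2 ≤ M. If some w has a(w) < M, we are done.

Otherwise a(w) = M for every w, and exactly one member of every pair is counted. Fix any w. Each z ∈ Z^j(w) now satisfies y →_j z or z →_j y, so Z^j(w) ∩ N_j(y) = D_j. Since a(w) > 0, some D_j is nonempty. For this j we may remove y from the cover, which lowers the total excess to at most M−1. □

### 4.3 Arbitrary initial beliefs

We can now state the first main result.

**THEOREM 4.** *Let n ≤ 3 and h ≥ 1, and let π make no mistake at times t ≥ h. There are k ≥ h and a k-hand-over that agrees with π before time h and makes no mistake from time h on in any run with at most one fault. It depends on b and on the sensors only through their supports. Its risk is at most*

$$\operatorname{risk}(\pi)+\binom{n(k+1)}{2}\eta^2 .$$

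*In particular, if a flawless policy exists, then for fixed dynamics, rewards and supports, one hand-over has risk O(η²) as η → 0.*

An early fault can attach different agents to different scripts, and resets would then be unsafe. We prevent them by *retiring* the agents concerned.

PROOF. *Step 1: the protocol.* Before time h, agents report their readings. In a fault-free run, all agents have the same first h readings. Call this sequence a *root*, and start one script from the configuration of each such run at time h. An agent whose first h readings form a root is attached to the corresponding script.

We protect all runs with at most one fault. Call a run *early* if its fault precedes time h. There are finitely many early runs.

The scripts are built together, by induction on t. Time t is *special* for a script if, in some early run, the state is some x ≠ y_t and an agent attached to that script has not yet retired. Otherwise t is *ordinary* for it.

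- At a special time, choose one such x. Use the identity roundings. Put w_t^i = x if x ∈ N_i(y_t), and w_t^i = y_t otherwise. Any agent attached to the script that reads x at this time retires permanently.
- At an ordinary time, choose covers (g_t^i, R_t^i) of the sets Z_t^i at y_t with least total excess M_t. If M_t > 0, choose w_t by Lemma 3 applied to f_t. If M_t = 0, take the only element of the product of the R_t^i.

Retirement affects only resets. An agent is permitted to reset at time t > h exactly when it has not retired, time t−1 was ordinary for its script, and its reading at t−1 differed from y_{t−1}.

*Step 2: resets put the run on script.* Suppose that agent i resets at time t in a protected run. It read some z ≠ y_{t−1} at time t−1, so the fault has already occurred. Hence the state at t is y_t.

If the fault occurred at t−1, then i is the faulty agent. The others are calm and attached to the same script, so the reset puts the run on script.

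If the fault occurred earlier, the state at t−1 was z. As t−1 was ordinary and i had not retired, the run is not early. All agents are therefore attached to the same script, and they have the same readings at t−1 and t. It remains to show that none has retired.

Suppose that j retired at time u by reading x. Agent i did not read x then, so the fault occurred at u and the state was y_u ≠ x. Thus j is the faulty agent and x ∈ N_j(y_u). By (b), it reported x = w_u^j. The run then stayed on script forever, contradicting z ≠ y_{t−1}. So all agents reset together, and Lemma 2 applies.

*Step 3: the alarm sets become empty.* Each special time retires a new pair consisting of an early run and an agent. Hence there is t_0 ≥ h from which all times are ordinary for all scripts.

Consider a run whose fault is made by agent i at a time u ≥ t_0. No agent retires in this run. Its state at u+1 is f_u(w_u[i←r]) for some r ∈ R_u^i. If this state is y_{u+1}, agent i resets and the run stays on script. Otherwise all agents are alert after step u+1. They remain so until the state next equals the script state, when they all reset. This run therefore contributes to alarm sets only at time u+1, and only for agents j ≠ i.

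There are finitely many runs whose fault precedes t_0. In such a run, each agent contributes to an alarm set at most once. Indeed, it then becomes alert, and it can become calm again only by a reset, after which the run stays on script.

Consequently, for all large t and every script,

$$Z_{t+1}^j\subseteq\{f_t(w_t[i\leftarrow r]) : i\ne j,\ r\in R_t^i\}\setminus\{y_{t+1}\}.$$

By Lemma 3, M_t now decreases strictly until it is zero. From the following step on, the alarm sets of that script are empty. There are finitely many scripts, so all alarm sets are empty at some time k.

Finally, any two given readings are both faults with probability at most η². A union bound over the n(k+1) readings gives the stated risk. □

### 4.4 Concentrated initial beliefs

The horizon in Theorem 4 depends on the model. This dependence disappears if the team starts with a good guess of the state.

**THEOREM 5.** *Let n ≤ 3, suppose that a flawless policy exists, and let b(y_0) = 1−δ > 0. There is a k-hand-over with*

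$$k\le\left\lceil\frac{\ln(3/\eta^2)}{\ln(6/5)}\right\rceil+92$$

*whose risk is at most 91η² + Lδη + L²η²/2, where L = 3(k+1). For δ ≤ η, the risk is O(η² ln²(1/η)), with an absolute constant.*

PROOF. *Step 1: the protocol.* Take h = 0 and a single script starting at y_0, and always permit resets. Let X be the support of b with y_0 removed. We protect the runs from y_0 with at most one fault, and the fault-free runs from a set G ⊆ X to be chosen later.

Before the disturbance, and at the time of a fault, resets change nothing. Afterwards all agents read the true state and so reset together. Thus Lemma 2 applies.

An agent that is calm at t+1 read y_t at time t. If the run was already disturbed then, it was reset and stays on script. Hence

$$Z_0^j=G,\qquad Z_{t+1}^j=\{f_t(w_t[i\leftarrow r]) : i\ne j,\ r\in g_t^i(Z_t^i\cap N_i(y_t))\}\setminus\{y_{t+1}\}. \tag{1}$$

For a fixed script and fixed roundings, this recursion commutes with unions in G. Let R_t^i(x) denote g_t^i(Z_t^i ∩ N_i(y_t)) when G = {x}. Define weights and a potential by

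$$u_t^i(r)=\min\Bigl(1,\ \eta^{-2}\,b\{x\in X: r\in R_t^i(x)\}\Bigr),\qquad \Phi_t=\sum_{i,r}u_t^i(r).$$

With identity roundings at time 0, we have Φ_0 ≤ 3/η².

*Step 2: contraction.* We show that w_t and the roundings at t+1 can be chosen so that

$$\Phi_{t+1}\le\tfrac56\Phi_t+15. \tag{2}$$

Let μ_i be the distribution proportional to u_t^i, or the point mass at y_t if u_t^i vanishes. For each i, draw w^i, p^i and q^i from μ_i, all draws being independent. Put y = f_t(w) and z_i(r) = f_t(w[i←r]). Define

$$P_j=N_j(y)\cap\bigl(\{y\}\cup\{z_i(p^i),z_i(q^i): i\ne j\}\bigr),$$

a set of at most five states. Let g_{t+1}^j(z) be an element of P_j ∩ N_j(z) if there is one, and z otherwise. This is a rounding at y.

For i ≠ j, say that (i,r) *survives at j* if z_i(r) ∈ N_j(y) and P_j ∩ N_j(z_i(r)) is empty. By (1), every report outside P_j with positive weight at t+1 comes only from surviving pairs. The capped weights are subadditive, so

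$$\sum_r u_{t+1}^j(r)\le 5+\sum_{(i,r)\text{ survives at }j}u_t^i(r). \tag{3}$$

Fix i ≠ j, condition on the components of w other than i, and draw r independently from μ_i. The four states

$$x_1=z_i(w^i),\quad x_2=z_i(r),\quad x_3=z_i(p^i),\quad x_4=z_i(q^i)$$

are then independent and identically distributed. Call an ordered pair (a,c) of indices *bare* if x_a →_j x_c and no third index d has x_d ∈ N_j(x_a) ∩ N_j(x_c). If (i,r) survives at j, then (1,2) is bare.

At most five of the twelve ordered pairs are bare. Indeed, asymmetry allows at most six, and six would form a tournament on four vertices. Some vertex a would then have arcs to two vertices c and d, which we may name so that c has an arc to d. But then (a,c) is not bare.

By symmetry, survival has probability at most 5/12. Each i has at most two partners j, so (3) gives (2) in expectation. Some outcome of the draws therefore satisfies (2).

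*Step 3: completion.* By (2), Φ_t ≤ (5/6)^t Φ_0 + 90. Thus Φ_{t_1} ≤ 91 for t_1 = ⌈ln(3/η²)/ln(6/5)⌉.

Let G consist of those x ∈ X for which every element of every R_{t_1}^i(x) has weight 1. A report of weight u < 1 excludes initial states of total probability uη². Hence b(X∖G) ≤ 91η².

At most 91 pairs (i,r) have weight 1. The alarm sets for this G therefore have covers of total excess at most 91 at time t_1. By (1), at most 91 applications of Lemma 3 bring the excess to zero, and one further step empties the alarm sets.

An unprotected run starts in X∖G, or starts in X and has a fault, or has two faults. These events have probabilities at most 91η², Lδη and L²η²/2. □

## 5. LOWER BOUND ANALYSIS

All models in this section have an absorbing crash state ⊥, which is read without error. The reward is 0 in ⊥ and 1 elsewhere. Every other state has a joint action that avoids crashing, so the mistakes are exactly the actions that cause a crash.

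### 5.1 Echo games

**DEFINITION 3.** *Fix q ≥ 2. For each agent j, choose a set E_j of q nonzero vectors in (ℤ_q)^n and a bijection φ_j: E_j → ℤ_q, extended by φ_j(0) = 0. The echo game is the following model.*

- *The states other than ⊥, and the actions of each agent, are the vectors of (ℤ_q)^n.*
- *In state s, agent j reads s with probability 1−η, and each element of s+E_j with probability η/q.*
- *If a_j ∈ N_j(s) for every j, coordinate j of the next state is φ_j(a_j−s). Otherwise the next state is ⊥.*
- *The initial coordinates are independent, and take each nonzero value with probability β = η/(nq).*

The policy that plays its current reading is flawless, and b(0) ≥ 1−η.

Call the game *λ-rigid* if the following holds for every j, every s ≠ ⊥, every z ∈ s+E_j and every a ∈ N_j(s)∖{z}. There are i ≠ j and a state s′, equal to s outside coordinate i, such that O_j(z|s′) ≥ λ and a ∉ N_j(s′).

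**LEMMA 6.** *In a λ-rigid echo game, every k-blind policy makes a mistake by time k+1 with probability at least βλ/(n+1).*

PROOF. Let d_t^j be the map from agent j's reading at time t to its action. This map is determined by the agent's earlier readings. Call t *faithful* if s_t ≠ ⊥ and, for each j, we have d_t^j(s_t) ∈ N_j(s_t) and d_t^j(z) = z for all z ∈ s_t+E_j.

Let τ be the first unfaithful time. No crash is caused at a faithful time, so s_τ ≠ ⊥. The maps d_{k+1}^j are constant, so τ ≤ k+1. By rigidity, τ = t implies one of the following n+1 events, each understood to include τ ≥ t.

- B_0: some agent j has a reading z ∈ N_j(s_t) with d_t^j(z) ∉ N_j(s_t).
- B_i, for 1 ≤ i ≤ n: there are j ≠ i, a state s′ equal to s_t outside coordinate i, and a reading z, with O_j(z|s′) ≥ λ and d_t^j(z) ∉ N_j(s′).

Let c_t be the probability of a mistake at time t. Each possible reading has probability at least η/q ≥ βλ, so c_t ≥ βλ Pr(B_0).

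For i ≥ 1 and t ≥ 1, condition on s_0 and on all readings before time t except agent i's reading at t−1. This determines whether τ ≥ t. When τ ≥ t, it also determines the maps d_t^j for j ≠ i and all coordinates of s_t except the i-th. Hence it determines whether B_i occurs.

On B_i, fix witnesses j, s′ and z. Since t−1 is faithful, coordinate i of s_t takes each value with conditional probability at least η/q ≥ β. So, with conditional probability at least βλ, the state is s′ and agent j reads z, which causes a crash. Thus c_t ≥ βλ Pr(B_i). For t = 0, the same argument applies after conditioning on the other initial coordinates.

We obtain Pr(τ = t) ≤ (n+1)c_t/(βλ). A run has at most one mistake, so summing over t ≤ k+1 proves the lemma. □

### 5.2 Four agents and two agents

**THEOREM 7.** *For every n ≥ 4 there is a model with 82 states and a flawless policy in which every k-blind policy has risk at least η/120, for every k. Its dynamics and supports do not depend on η.*

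PROOF. Take four agents, q = 3 and E_j = {e_i : i ≠ j}, where the e_i are the unit vectors. Let z = s+e_i with i ≠ j. An element of N_j(z) other than z differs from s by a vector of coordinate sum 2 modulo 3. An element of N_j(s) differs from s by a vector of coordinate sum 0 or 1. Hence N_j(s) ∩ N_j(z) = {z}.

Taking s′ = z shows that the game is 1/2-rigid. Lemma 6, with β = η/12, gives the bound. For n > 4, add agents with a single action. □

In particular, no blind policy in this game tolerates every single fault, since its risk would be O(η²). Theorems 4 and 5 both fail for four agents.

**THEOREM 8.** *For n = 2 and n = 3 there is a model with 26 states and a flawless policy in which every k-blind policy has risk at least η²/150, for every k. Its dynamics and supports do not depend on η.*

PROOF. It suffices to treat two agents. Take q = 5, D_0 = {0,1,2} and D_1 = {0,1,3}. For agent j, write states as (x,v), with its own coordinate v last, and put

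$$E_j\cup\{0\}=(D_0\times\{0\})\cup(D_1\times\{1\}).$$

Let z = (z_1, v+c) and a = (a_1, v+c′) be distinct elements of N_j(x,v), where c,c′ ∈ {0,1}. In state (x′,v), the reading z is possible exactly when x′ ∈ z_1−D_c. Likewise, a ∈ N_j(x′,v) exactly when x′ ∈ a_1−D_{c′}.

The ten translates of −D_0 and −D_1 are distinct three-element subsets of ℤ_5. Some x′ therefore satisfies the first condition and violates the second. The game is η/5-rigid, and Lemma 6 applies with β = η/10. □

### 5.3 The horizon

By Proposition 1, one agent reaches risk O(η²) in a constant number of steps. Two agents may need the logarithmic horizon of Theorem 5.

**PROPOSITION 9.** *For every k there is a two-agent model, with a flawless policy and an initial state of probability at least 1−η, in which every k-blind policy has risk at least η·6^{−k−3}.*

PROOF. The states other than ⊥ are the nonempty words over ℤ_3 of length at most k+3. Words of length one are absorbing and read exactly. At a longer word x, the parity of its length determines which agent is *on duty*. The other agent reads x exactly, and its action is ignored.

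The agent on duty reads x with probability 1−η. Otherwise it reads a uniform word of the same length with first letter x_1+1. If its action is a possible reading, the next state is that action with its first letter deleted. Any other action crashes. Playing the reading is flawless. The initial state is the zero word of length k+3 with probability 1−η, and is otherwise uniform among words of that length.

Consider a k-blind policy of risk ρ. If the fault-free run from the zero word crashes, then ρ ≥ (1−η)^{k+3} and we are done. Otherwise, for t ≤ k+1, let y_t be the state of this run and d_t the decision map of the agent on duty. Put m_t = 3^{k+3−t}. Among the m_t/3 wrong readings z at y_t, let α_t be the fraction with d_t(z) ≠ z. Set α_{−1} = 0.

All but α_{t−1}m_t words of length k+3−t occur as the state at time t, with the agent on duty using d_t, with probability at least (1−η)^t η/m_t each. For t = 0 this follows from the initial belief. For t ≥ 1, use the runs whose only fault is a reading z at t−1 with d_{t−1}(z) = z.

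At least (α_t/3 − α_{t−1})m_t of these words z are wrong readings at y_t with d_t(z) ≠ z. The only action safe in both y_t and z is z. Each such word therefore gives a crash with reading z at time t, with probability at least κ/m_t, where κ = η(1−η)^{k+2}. These events are disjoint, so

$$\alpha_t\le 3\alpha_{t-1}+3\rho/\kappa .$$

It follows that α_{k+1} ≤ 3^{k+3}ρ/(2κ). Since d_{k+1} is constant, α_{k+1} ≥ 2/3. Hence ρ ≥ κ·3^{−k−3} ≥ η·6^{−k−3}. □

## 6. DISCUSSION

First, the results delimit the scheme of [2]. The proof of its Corollary 6 uses the value of the underlying process after a horizon fixed by the desired accuracy. In our echo games, a mistake by time k+1 costs at least γ^{k+2} in normalized value. For fixed η, therefore, no horizon independent of γ makes the loss arbitrarily small, even with two agents. For up to three agents, Theorems 4 and 5 show that a suitably prepared hand-over still removes the loss of first order in η.

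Second, the threshold has a simple explanation. One agent's reaction to a fault can surprise n−1 partners. Simulated faults make the expected and the unexpected reports interchangeable, so each partner needs a separate response to at most half of the surprises on average. The resulting growth factor (n−1)/2 first exceeds one at n = 4. At n = 3 it equals one, and both positive theorems need an additional argument to obtain a strict decrease.

Last, the protocols have limitations. They use the independence of the sensors, through (V). They also start from a given policy that eventually makes no mistakes, and we do not address how to find one. The constants are not optimized, so the guarantees improve on nη only for small η.

## 7. CONCLUSION AND FUTURE WORK

We have determined, for every fixed team size, the order of the risk of switching from flawless closed-loop control to open-loop control in enough-observable quasi-deterministic models with independent sensors. For worst-case fixed dynamics, it can be made arbitrarily small for one agent, is quadratic in the noise for two or three agents, and is linear for four or more.

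Two quantitative questions remain open for two and three agents. For concentrated initial beliefs and models of unbounded size, our bounds on the risk differ by a factor ln²(1/η). For arbitrary initial beliefs, we do not know whether a risk o(η) can be guaranteed independently of the size of the model.
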